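# Asymptotic optimality of an extrapolated $C_p$ criterion in normal multivariate linear regression models with more responses than observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider variable selection under the Mahalanobis loss in normal multivariate linear regression, where the covariance matrix is unknown and the number of responses $p_n$ may exceed the sample size $n$. We replace the inverse sample covariance matrix in $C_p$ by an explicit combination of ridge inverses, and give conditions for asymptotic loss efficiency (ALE) and asymptotic mean efficiency (AME). No sparsity is assumed.

The conditions are sharp in the following setting. Let $\liminf p_n/n>1$, and let the eigenvalues of the covariance matrix lie in $[1/\kappa_n,1]$ with $\kappa_n\ge2$. Let the full model be correct and have at most $n/2$ variables. Allow at most $J_n\ge2$ candidate models, where $\log J_n=o(n)$, with risks within a factor $\exp(\sqrt n)$ of each other. Then ALE or AME is attainable uniformly in the parameters, for every design and candidate set, if and only if $\sqrt{\kappa_n}\log(p_n/n)=o\{\log(n/\log J_n)\}$. In that case the proposed criterion attains both.

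Key words: Asymptotic efficiency; Minimax lower bound; Ridge extrapolation; Variable selection.

## 1 Introduction

A selection method meant for prediction should perform nearly as well as the best candidate model. For a single response, the $C_p$ criterion of Mallows (1973) has this property, in the sense of ALE (Li 1987, Shao 1997) and of AME (Shibata 1983).

With $p_n$ responses, the loss involves the inverse of an unknown covariance matrix. The work closest to ours is Imori (2023). For normal errors and $k_n$ explanatory variables, it gives conditions under which a suitably scaled generalized $C_p$ ($GC_p$) has ALE and AME when $\lim(p_n+k_n)/n<1$. Yanagihara (2020) treats the case in which the true model is a candidate. When $p_n>n-k_n$, the sample covariance matrix is singular and $GC_p$ is undefined. Imori (2023, Section 6) leaves this case open and points to sparse or ridge estimation. Criteria for $p_n>n$ have been proposed by Yamamura, Yanagihara and Srivastava (2010), Katayama and Imori (2014) and Oda (2020). To our knowledge, ALE and AME have not been established for them.

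A separate literature estimates a single functional of an inverse covariance matrix from fewer observations than variables. For the explained variance, Verzelen and Gassiat (2018) proved an impossibility result, and Kong and Valiant (2018) constructed estimators by polynomial approximation. Hong, Li and Pan (2026) consider quadratic forms of the precision matrix. For linear functionals in the proportional regime, Lu (2026) obtains a minimax rate whose exponent is of order $1/\sqrt\kappa$ in the condition number $\kappa$ and depends logarithmically on the dimension ratio. We borrow the approximation viewpoint from this literature, and the roles of $\sqrt\kappa$ and $\log(p_n/n)$ below agree with it. Selection requires more than one functional: a single weight matrix must serve a nearly exponential number of models, and the price of that number must be found.

This paper extends the ALE and AME theorems of Imori (2023) past $p_n=n-k_n$, keeping the normal model, the loss and the response-specific candidates. The new criterion coincides with a $GC_p$ when $p_n$ is at most a chosen fraction of $n-k_n$. For larger $p_n$ it is efficient under a spectral condition that permits arbitrarily large leading eigenvalues.

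We also prove a lower bound for all selection methods, which yields the characterization in the abstract. In that setting:

- For $p_n=2n$ and polynomially many models, efficiency is attainable exactly when $\kappa_n=o(\log^2n)$.
- For $p_n=2n$ and about $\exp(n/\log n)$ models, the threshold is $\kappa_n=o\{(\log\log n)^2\}$.
- For bounded $\kappa_n$ and polynomially many models, it is $p_n=n^{1+o(1)}$.

Section 2 describes the framework and the criterion. Section 3 states the efficiency theorems, and Section 4 proves the lower bound. Section 5 concludes. The remaining proofs are in the supplementary materials.

## 2 Model selection framework

We write $p=p_n$ and $N=n-k_n$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\preceq$ is the positive semidefinite order. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

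### 2.1 True and candidate models

The $n\times p$ response matrix is
$$Y=(y_1,\dots,y_p)=\Gamma_*+\mathcal E\Sigma_*^{1/2},$$
where $\mathcal E$ has independent $N(0,1)$ entries and $\Sigma_*$ is positive definite. The $n\times k_n$ design $X$ is nonrandom with full column rank. Let $P_F$ be the projection onto its column space.

A model $M=(M_1,\dots,M_p)$ assigns to response $j$ a nonempty set $M_j$ of $k_{M_j}$ columns of $X$, with projection $P_{M_j}$. Its fit is $\hat\Gamma(M)=(P_{M_1}y_1,\dots,P_{M_p}y_p)$. We call $M$ common if $M_1=\dots=M_p$. The candidate set $\mathcal M_n$ need not contain a correct model.

### 2.2 Loss and risk functions

The loss and risk are
$$L_n(M)=\|(\hat\Gamma(M)-\Gamma_*)\Sigma_*^{-1/2}\|_F^2,\qquad R_n(M)=E\,L_n(M),$$
with minimizers $M_L^*$ and $M_R^*$ over $\mathcal M_n$. The variance part of $R_n(M)$ is $\|A(M)\|_F^2$, where
$$A(M)=(\Sigma_*^{-1/2}\otimes I_n)\,\mathrm{diag}(P_{M_1},\dots,P_{M_p})\,(\Sigma_*^{1/2}\otimes I_n).$$
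This idempotent matrix is the identity on its range, so its nonzero singular values are at least one. Therefore, as in Imori (2023),
$$p\le\sum_jk_{M_j}=\operatorname{tr}A(M)\le\|A(M)\|_1\le\|A(M)\|_F^2\le R_n(M).\tag{1}$$

### 2.3 Selection method and asymptotic efficiency

Let $H$ be an $n\times N$ matrix with $H^\top H=I_N$ and $HH^\top=I_n-P_F$. Put $W=H^\top Y$, so that the sample covariance matrix is $S=W^\top W/N$. Define
$$\nu(\lambda)=N-\operatorname{tr}\{W^\top W(W^\top W+\lambda I)^{-1}\},\qquad t(\lambda)=\lambda/\nu(\lambda).$$
Almost surely, $\nu$ increases continuously and strictly on $(0,\infty)$ from $\max(N-p,0)$ to $N$. The function $t(\lambda)=1/\operatorname{tr}(WW^\top+\lambda I)^{-1}$ increases continuously and strictly to infinity.

Fix $\beta\in(0,1/2)$. The tuning parameters are an integer $d=d_n\ge1$ and a number $U=U_n\in(0,\infty]$.

If $p\le(1-\beta)N$, set $\hat\Omega=(1-p/N)S^{-1}$. Otherwise, let $\lambda_0>0$ solve $\nu(\lambda_0)=\beta N$, and put $t_0=t(\lambda_0)$. For $j=1,\dots,d$, define
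$$t_j=\frac{d^2t_0}{j^2},\qquad u_j=\Big(\frac1{t_j}+\frac1U\Big)^{1/2},\qquad a_j=\frac{t_ju_j^4}{(\sum_lu_l)^2}\prod_{l\ne j}\frac{u_j+u_l}{u_j-u_l}.\tag{2}$$
Let $\lambda_j\ge\lambda_0$ solve $t(\lambda_j)=t_j$, and set
$$\hat\Omega=\sum_{j=1}^da_j\,\nu(\lambda_j)\,(W^\top W+\lambda_jI)^{-1}.$$
The extrapolated $C_p$ criterion is
$$EC_p(M)=\operatorname{tr}\{(Y-\hat\Gamma(M))^\top(Y-\hat\Gamma(M))\hat\Omega\}+2\sum_{j=1}^pk_{M_j},$$
and $\hat M_n$ denotes a minimizer over $\mathcal M_n$. For $p\le(1-\beta)N$, this is $GC_p(M;\alpha_n)$ of Imori (2023) with $\alpha_n=1-p/N$.

The construction rests on a known fact of random matrix theory (see, e.g., Rubio and Mestre 2011). In fixed directions, $\nu(\lambda)(W^\top W+\lambda I)^{-1}$ approximates $(\Sigma_*+t(\lambda)I)^{-1}$. For $p>N$, however, $t(\lambda)$ does not tend to zero with $\lambda$. The weights (2) extrapolate to $t=0$. They come from a Fejér-type version of the classical Chebyshev–Markov rational functions. Richardson extrapolation of ridge estimators was studied by Bach (2020).

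A selection method $\tilde M_n$ has ALE if $L_n(\tilde M_n)/L_n(M_L^*)\to1$ in probability. It has AME if $E\,L_n(\tilde M_n)/R_n(M_R^*)\to1$.

## 3 Asymptotic efficiency of $EC_p$

Define
$$\mathrm{df}(t)=\operatorname{tr}\{\Sigma_*(\Sigma_*+tI)^{-1}\},\qquad t_*=\inf\{t\ge0:\mathrm{df}(t)\le(1-2\beta)N\},\qquad\rho_n=\frac{\min(t_*,U_n)}{\lambda_{\min}(\Sigma_*)}.$$
Fix $\gamma_0\in(0,1)$ and put $c_0=(1-\gamma_0)/\{20\log_2(60/\beta)\}$. For ALE we use four conditions.

**(D1)** $N\to\infty$ and $\liminf p/N>0$.

**(D2)** For a sequence $\varepsilon_n\to0$,
$$\|(I_n-P_F)\Gamma_*\Sigma_*^{-1/2}\|^2+1+\log\#(\mathcal M_n)\le N\varepsilon_n.$$

**(D3)** $\log\max_{M\in\mathcal M_n}\|A(M)\|=o\{\log(1/\varepsilon_n)\}$.

**(D4)** $U_n\ge\lambda_{\max}(\Sigma_*)$ and $\rho_n=o(d_n^2)$. Moreover, for all large $n$,
$$d_n\log(2+t_*/U_n)\le c_0\log(1/\varepsilon_n).$$

When $N\asymp n$, (D2) is the conjunction of conditions (C2) and (C5) of Imori (2023). Condition (D3) relaxes the boundedness required in (C3) there, and it always holds for common models. Condition (D4) is the new one. The degree $d_n$ must be large enough to remove the ridge bias and small enough to control the noise.

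**Theorem 3.1.** *Under (D1)–(D4), $EC_p$ has ALE. More precisely,*
$$\frac{L_n(\hat M_n)}{L_n(M_L^*)}=1+O_p\Big(\frac{\rho_n}{d_n^2}+\varepsilon_n^{(1-\gamma_0)/40}\Big).$$

For AME we add the counterpart of condition (C6) of Imori (2023).

**(D5)** $\max_{M\in\mathcal M_n}R_n(M)/R_n(M_R^*)=O\{\exp(N^{\gamma_0})\}$.

**Theorem 3.2.** *Under (D1)–(D5), $EC_p$ has AME.*

Three cases illustrate (D4).

*Fewer responses than observations.* Suppose that $\lim p/N<1$, and choose $\beta$ with $\lim p/N<1-2\beta$. Then $t_*=0$ for large $n$, so (D4) holds for every $\Sigma_*$ with $d_n=1$ and $U_n=\infty$. If the limit is positive, we recover the theorems of Imori (2023) for $\alpha_n=1-p/N$. If it is zero, those theorems apply to $EC_p$ as they stand.

*No upper bound on the spectrum.* Take $U_n=\infty$ and $d_n=\lfloor c_0\log(1/\varepsilon_n)\rfloor$. Then (D4) reduces to
$$t_*/\lambda_{\min}(\Sigma_*)=o\{\log^2(1/\varepsilon_n)\}.$$
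For example, let $\beta<1/3$, and suppose that at most $(1-3\beta)N$ eigenvalues exceed $K_n\lambda_{\min}(\Sigma_*)$. Then $\mathrm{df}(t)\le(1-3\beta)N+pK_n\lambda_{\min}(\Sigma_*)/t$, so it suffices that
$$K_np/N=o\{\log^2(1/\varepsilon_n)\}.$$
This is automatic when $K_n$ and $p/N$ are bounded, whatever the size of the leading eigenvalues. If the full model is correct, one can take $\varepsilon_n=\{1+\log\#(\mathcal M_n)\}/N$, and the tuning involves no unknown quantity.

*A known upper bound on the spectrum.* Let $\mathcal S(\kappa)=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq I\}$, and suppose that $\Sigma_*\in\mathcal S(\kappa_n)$. Then $\|A(M)\|\le\sqrt{\kappa_n}$ and $t_*\le\bar t:=p/\{(1-2\beta)N\}$. Choose
$$U_n=1,\qquad d_n=\lfloor c_0\log(1/\varepsilon_n)/\log(2+\bar t)\rfloor,\tag{3}$$
which does not involve $\kappa_n$. Since $\rho_n\le\kappa_n$, both (D3) and (D4) follow from
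$$\sqrt{\kappa_n}\,\log(2+p/N)=o\{\log(1/\varepsilon_n)\}.\tag{4}$$

## 4 Asymptotic inefficiency of arbitrary selection methods

Throughout this section, $J_n$ is an integer and
$$\liminf p/n>1,\qquad\kappa_n\ge2,\qquad J_n\ge2,\qquad\log J_n=o(n).\tag{5}$$
With a correct full model, $k_n\le n/2$ and at most $J_n$ candidates, we may take $\varepsilon_n=(1+\log J_n)/N$. Condition (4) then becomes
$$\sqrt{\kappa_n}\,\log(p/n)=o\{\log(n/\log J_n)\}.\tag{6}$$
We show that no method can do without it. A selection method here is any measurable map from $Y$ to $\mathcal M_n$.

**Theorem 4.1.** *Assume (5), and suppose that (6) fails. Then there are constants $\delta,C>0$ and, along a subsequence, designs with $k_n=o(n)$ and sets of $J_n$ common models with the following property. For every selection method $\tilde M_n$ there are parameters with $P_F\Gamma_*=\Gamma_*$, $\Sigma_*\in\mathcal S(\kappa_n)$ and $\max_MR_n(M)\le CR_n(M_R^*)$ such that, along that subsequence,*
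$$\liminf Pr\Big(\frac{L_n(\tilde M_n)}{L_n(M_L^*)}\ge1+\delta\Big)\ge\frac1{11},\qquad\liminf\frac{E\,L_n(\tilde M_n)}{R_n(M_R^*)}\ge1+\delta.$$

The proof hides one good model among the $J_n$ candidates. The use of random low-rank perturbations of the precision matrix, combined with moment matching, is adapted from Verzelen and Gassiat (2018). Standard Gaussian inequalities are collected in Lemma A.1.

*Proof.* Put $\ell=\log J_n$. Pass to a subsequence on which $\sqrt{\kappa_n}\log(p/n)\ge c\log(n/\ell)$, and take $n$ large.

*Step 1: design and candidates.* Let $m=\lceil17\ell\rceil$. There is a set $\mathcal A\subset\{\pm m^{-1/2}\}^m$ of $J_n$ vectors such that $|a^\top a'|\le1/2$ for distinct members. Indeed, by Hoeffding's inequality, independent uniform choices fail with probability at most $J_n^2e^{-m/8}<1$. After changing signs, we may assume that every first coordinate is positive.

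Let $e_i$ be the coordinate vectors of $\mathbb R^n$, and put $Q=(e_1,\dots,e_m)$. The columns of $X$ are $e_1,\dots,e_m$ together with
$$x_{i,s}=e_i-se_1+\xi f_{i,s},\qquad 2\le i\le m,\quad s=\pm1,$$
where the $f_{i,s}$ are further distinct coordinate vectors and $\xi>0$. Thus $X$ has full column rank $k_n=3m-2=o(n)$.

For $a\in\mathcal A$, let $M_a$ be the common model with columns $x_{i,\operatorname{sign}a_i}$, $2\le i\le m$, and let $P_a$ be its projection. At $\xi=0$ these columns form a basis of $\{Qz:z\perp a\}$. By continuity, we can fix $\xi>0$ so small that
$$\|(I-P_a)Q-Qaa^\top\|\le1/n\quad\text{for all }a\in\mathcal A.\tag{7}$$

*Step 2: matched weights.* Call $\sigma>0$ regular if $|\sqrt\sigma-1|\le(n/p)^{1/4}$. Regular values lie in $[c,4]$. For them, $|1-\sigma|/(1+\sigma)$ is bounded away from one and is at most $3(n/p)^{1/4}$. Hence there is a constant $c_1>0$ such that
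$$|1-\sigma|/(1+\sigma)\le q:=(n/p)^{c_1}\quad\text{for all regular }\sigma.$$
Put $D=4+\lceil4\log(n/\ell)/\log(1/q)\rceil$. Then
$$q^{D/4}\le\ell/n,\qquad D\le C\log(n/\ell),\qquad D\le C\sqrt{\kappa_n}.$$
Fix a constant $\theta>0$ for which $\bar b:=\theta D^2\le\kappa_n/4$.

Let $y_0,\dots,y_D$ be the extremal points of the Chebyshev polynomial $T_D$, transferred affinely to $[(1+\bar b)^{-1},1]$. Let $h_i$ be the value at zero of the $i$th Lagrange basis polynomial for these nodes. Both the $h_i$ and the values of $T_D$ at its extremal points alternate in sign. Therefore
$$1\le\bar h:=\sum_i|h_i|=T_D(1+2/\bar b)\le\cosh(2/\sqrt\theta).$$
Define
$$b_i=1/y_i-1\in[0,\bar b],\qquad w_i^0=(|h_i|+h_i)y_i,\qquad w_i^1=|h_i|y_i,$$
and $\Phi(f)=\sum_i(w_i^0-w_i^1)f(y_i)=\sum_ih_iy_if(y_i)$. By Lagrange interpolation, $\Phi$ vanishes on polynomials of degree at most $D-1$, and $\Phi(1/y)=1$. Also, $|\Phi(f)|\le\bar h\max_i|f(y_i)|$.

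For regular $\sigma$ and $y\in[0,1]$,
$$g_\sigma(y):=\frac1{y+\sigma(1-y)}=\frac2{1+\sigma}\sum_{j\ge0}\Big\{\frac{\sigma-1}{\sigma+1}(2y-1)\Big\}^j.\tag{8}$$
We have $1/4\le g_\sigma\le C$. Truncating (8) at degree $\lfloor(D-3)/2\rfloor$ gives a uniform error of at most $Cq^{D/4}\le C\ell/n$.

*Step 3: the prior.* Let $V=(V_0,\dots,V_D)$ have $p\times m$ blocks, and let $\tilde{\mathcal E}$ be $n\times p$. Give the pair a joint density proportional to
$$\exp\Big\{-\tfrac12\|\tilde{\mathcal E}\|_F^2-\tfrac12\sum_ib_i\|\tilde{\mathcal E}V_i\|_F^2-\tfrac p2\|V\|_F^2\Big\}.$$
Independently, draw $a$ uniformly from $\mathcal A$. Put $C_i=\sqrt{w_i^0}\,(I_m-aa^\top)+\sqrt{w_i^1}\,aa^\top$, and set
$$\Sigma_*^{-1}=I+\sum_ib_iV_iV_i^\top,\qquad\Theta=\sum_iV_iC_i,\qquad\Gamma_*=\sqrt{np}\,Q\Theta^\top,\qquad Y=\Gamma_*+\tilde{\mathcal E}.$$
Given $(a,V)$, the rows of $\tilde{\mathcal E}$ are independent $N(0,\Sigma_*)$. So $Y$ follows the model of Section 2, with $P_F\Gamma_*=\Gamma_*$. Given $(a,\tilde{\mathcal E})$, the columns of $V$ are independent, and those of $V_i$ follow $N\{0,(pI+b_i\tilde{\mathcal E}^\top\tilde{\mathcal E})^{-1}\}$.

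Let $r=m(D+1)$, so that $r=O\{\ell\log(n/\ell)\}=o(\sqrt{n\ell})$. We have $\Pi\preceq\Sigma_*\preceq I$, where $\Pi$ projects onto the orthogonal complement of the columns of $V$ and has rank at least $p-r$. Let $\sigma_1,\dots,\sigma_n$ be the eigenvalues of $\tilde{\mathcal E}\tilde{\mathcal E}^\top/p$. Lemma A.1(iii), applied given $V$, yields
$$\max_l|\sqrt{\sigma_l}-1|\le\{1+o(1)\}\sqrt{n/p}$$
with probability tending to one. In particular, all $\sigma_l$ are regular with probability tending to one.

Put $\mu_i=\operatorname{tr}(pI+b_i\tilde{\mathcal E}^\top\tilde{\mathcal E})^{-1}$ and $\zeta=(\ell/n)^{1/4}$. For a unit vector $x\in\mathbb R^r$, the conditional law of $Vx$ given $\tilde{\mathcal E}$ is centered normal. Its covariance is at most $I/p$ and has trace $x^\top\mathrm{diag}(\mu_iI_m)x$. Lemma A.1(ii) and a $1/4$-net with at most $9^r$ points give
$$\|V^\top V-\mathrm{diag}(\mu_iI_m)\|\le2\zeta,\tag{9}$$
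except with probability at most $2\cdot9^r\exp(-p\zeta^2/8)$. This tends to zero because $p\zeta^2\ge\sqrt{n\ell}$.

*Step 4: the risks.* Suppose that (9) holds and all $\sigma_l$ are regular. Then $\|V\|^2\le2$ and $\|\Sigma_*^{-1}\|\le1+2\bar b\le\kappa_n$, so $\Sigma_*\in\mathcal S(\kappa_n)$. We have
$$V^\top\Sigma_*^{-1}V=V^\top V+V^\top V\,\mathrm{diag}(b_iI_m)\,V^\top V.$$
Since $\|\sum_iC_i^2\|\le2\bar h$ and $\zeta(1+\bar b)\to0$, (9) gives, in operator norm,
$$\Theta^\top\Sigma_*^{-1}\Theta=v_0(I_m-aa^\top)+v_1aa^\top+o(1),\qquad v_s=\sum_iw_i^s(\mu_i+b_i\mu_i^2).\tag{10}$$

Let $\phi=1-n/p$, which is bounded away from zero. Since $\phi\le\mu_i\le1$, we have $v_1\ge\phi^2$ and $v_0\le2\bar h$. Write $\psi=p^{-1}\sum_lg_{\sigma_l}$. Then $\mu_i=\phi+y_i\psi(y_i)$, and $\mu_i+b_i\mu_i^2$ is the value at $y_i$ of
$$\phi^2/y+\{\phi-\phi^2+y\psi+2\phi(1-y)\psi+y(1-y)\psi^2\}.$$
By the truncation of (8), the expression in braces is within $C\ell/n$ of a polynomial of degree at most $D-1$. Applying $\Phi$ gives $v_0-v_1=\phi^2+o(1)$.

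Every candidate has variance term $(m-1)p=o(np)$. By (7) and (10), uniformly in $a'\in\mathcal A$,
$$R_n(M_{a'})/(np)=v_0-(v_0-v_1)(a^\top a')^2+o(1).$$
Thus, for some constant $\delta_1>0$, the following event has probability tending to one:
$$\Sigma_*\in\mathcal S(\kappa_n),\qquad cnp\le R_n(M_{a'})\le Cnp\ \ (a'\in\mathcal A),\qquad\min_{a'\ne a}R_n(M_{a'})\ge(1+\delta_1)R_n(M_a).\tag{11}$$
This event is determined by $(a,V)$.

*Step 5: the best model cannot be identified.* Condition on an $\tilde{\mathcal E}$ for which all $\sigma_l$ are regular. The vector $a$ is still uniform, and $Y$ is a function of $\Theta$. For $s=0,1$, put
$$f_s(\sigma)=\sum_i\frac{w_i^s}{1+b_i\sigma},\qquad F_s=p^{-1}f_s(\tilde{\mathcal E}^\top\tilde{\mathcal E}/p).$$
Given $a$, complete it to an orthonormal basis of $\mathbb R^m$. The images of the basis vectors under $\Theta$ are independent. The image of $a$ has law $N(0,F_1)$, and the others have law $N(0,F_0)$. Compare with the law under which all columns of $\Theta$ are independent $N(0,F_0)$, which does not involve $a$. The mutual information $\mathcal I$ between $a$ and $\Theta$ therefore satisfies
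$$\mathcal I\le\mathrm{KL}\{N(0,F_1)\,\|\,N(0,F_0)\}.$$

The zero eigenvalues contribute nothing to this divergence, since $f_0(0)-f_1(0)=\Phi(1)=0$. For regular $\sigma$,
$$|f_0(\sigma)-f_1(\sigma)|=|\Phi(yg_\sigma)|\le C\ell/n,\qquad f_1(\sigma)\ge\tfrac14\sum_i|h_i|y_i^2\ge cD^{-4}.$$
With $z_l=f_1(\sigma_l)/f_0(\sigma_l)$, it follows that
$$\mathcal I\le\tfrac12\sum_{l=1}^n(z_l-1-\log z_l)\le CnD^8(\ell/n)^2=o(\ell).$$
If the conditional probability of $\tilde M_n\ne M_a$ were at most $1/10$, Fano's inequality would give $\mathcal I\ge0.9\ell-0.33\ge0.4\ell$, because $\ell\ge\log2$. This is impossible for large $n$. Hence $Pr(\tilde M_n\ne M_a)\ge1/10-o(1)$.

Consequently, there is a value of $(a,V)$ that satisfies (11) and under which $Pr(\tilde M_n\ne M_a)\ge1/11$. Fix this parameter. For our common models,
$$\max_M|L_n(M)-R_n(M)|\le k_np+\|P_F\mathcal E\|_F^2,$$
and the right-hand side has expectation $2k_np=o(np)$. Both assertions now follow from (11) with $\delta=\delta_1/12$. □

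Given $X$ and $\mathcal M_n$, consider the parameters satisfying
$$P_F\Gamma_*=\Gamma_*,\qquad\Sigma_*\in\mathcal S(\kappa_n),\qquad\max_MR_n(M)\le e^{\sqrt n}R_n(M_R^*).$$
We say that ALE or AME holds uniformly if it holds along every sequence of such parameters.

**Corollary 4.2.** *Under (5), the following are equivalent.*

1. *Condition (6) holds.*
2. *For every sequence of designs and candidate sets with $k_n\le n/2$ and $\#(\mathcal M_n)\le J_n$, some selection method has ALE uniformly.*
3. *Statement 2 holds with AME in place of ALE.*

*When they hold, $EC_p$ with the tuning (3), $\varepsilon_n=(1+\log J_n)/N$ and $\gamma_0=3/4$ has both properties uniformly.*

*Proof.* Under (6), conditions (D1), (D2), (D5) and (4) hold along every such sequence, so Theorems 3.1 and 3.2 apply. If (6) fails, Theorem 4.1 excludes statements 2 and 3. □

## 5 Conclusions

Efficient selection under the Mahalanobis loss does not require an invertible sample covariance matrix. Under (D1)–(D5), ridge extrapolation gives both ALE and AME. In the setting of Corollary 4.2, condition (6) is the exact trade-off between the dimension, the condition number and the number of candidates.

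Several limitations remain. The proofs use normality. The lower bound concerns worst-case designs and $\liminf p/n>1$, so it says nothing about $p/n\to1$. We do not claim that the way misspecification enters $\varepsilon_n$ is optimal. Finally, the constant $c_0$ is conservative and the rate in Theorem 3.1 may be slow. The choice of $d_n$ in finite samples needs a numerical study, which is not attempted here.

## A Supplementary materials

Section A.1 contains three lemmas. Sections A.2 and A.3 prove Theorems 3.1 and 3.2. The final comparison of the criterion with the loss follows the scheme of Li (1987) and Imori (2023).

### A.1 Preliminaries

**Lemma A.1.** *Let $z$ be a standard normal vector, let $Z$ be an $r\times s$ matrix of independent $N(0,1)$ entries, and let $u>0$.*

*(i) If $f$ is $K$-Lipschitz, then $\operatorname{Var}f(z)\le K^2$ and $Pr(|f(z)-Ef(z)|\ge u)\le2e^{-u^2/(2K^2)}$.*

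*(ii) For a square matrix $B$,*
$$Pr(|z^\top Bz-\operatorname{tr}B|\ge u)\le2\exp\{-\tfrac18\min(u^2/\|B\|_F^2,\ u/\|B\|)\}.$$

*(iii) If $r\le s$, all $r$ singular values of $Z$ are within $\sqrt r+u$ of $\sqrt s$, except with probability at most $2e^{-u^2/2}$.*

*(iv) Let $\mathcal T$ be a nonempty closed subset of the unit sphere of $\mathbb R^s$, and put $w=E\max_{x\in\mathcal T}z^\top x$. Then $\min_{x\in\mathcal T}\|Zx\|\ge\sqrt{r-1}-w-u$, except with probability at most $e^{-u^2/2}$.*

For (i) and (iii), see Wainwright (2019). Part (ii) is Lemma A.3 of Imori (2023), applied to $(B+B^\top)/2$. Part (iv) is the inequality of Gordon (1988) combined with Gaussian concentration.

**Lemma A.2.** *Let $t_0>0$ and $0<U\le\infty$. For every real $x\in(0,U]$, the weights (2) satisfy*
$$0\le1-\sum_ja_j\frac x{x+t_j}\le\frac{4\min(t_0,U)}{d^2x},\qquad\sum_j|a_j|\le\{30(1+t_0/U)\}^d.$$

*Proof.* Put $\bar u=\sum_ju_j$. Define a polynomial $Q$, of degree at most $(d-1)/2$, by
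$$2wQ(-w^2)=\prod_j(1+u_jw)-\prod_j(1-u_jw).$$
Taking $w=\mathrm i\sqrt z$ with $z>0$ gives
$$r(z):=\frac{Q(z)^2}{\bar u^2\prod_j(1+u_j^2z)}=\frac{\sin^2\{\sum_j\arctan(u_j\sqrt z)\}}{\bar u^2z}.$$
Hence $r(0)=1$ and $0\le r(z)\le1/(\bar u^2z)$.

Taking $w=1/u_j$ gives $Q(-u_j^{-2})=u_j\prod_{l\ne j}(1+u_l/u_j)$. The partial fraction expansion of $r$ is therefore
$$r(z)=\sum_j\frac{\alpha_j}{1+u_j^2z},\qquad\alpha_j=\frac{u_j^2}{\bar u^2}\prod_{l\ne j}\frac{u_j+u_l}{u_j-u_l},\qquad\sum_j\alpha_j=1.$$
For $x<U$, put $z=x/(1-x/U)\ge x$. Then $u_j^2z/(1+u_j^2z)=t_ju_j^2x/(x+t_j)$, and $a_j=t_ju_j^2\alpha_j$. Thus
$$1-\sum_ja_j\frac x{x+t_j}=r(z).$$
Since $\bar u\ge\max\{d/(2\sqrt{t_0}),\,d/\sqrt U\}$, the first claim follows. The case $x=U$ follows by continuity.

For the second claim, let $s=t_0/U$ and $v_j=d\sqrt{t_0}\,u_j=(j^2+d^2s)^{1/2}$. Then
$$|a_j|=\frac{v_j^4}{j^2(\sum_lv_l)^2}\prod_{l\ne j}\frac{(v_j+v_l)^2}{|j^2-l^2|},\qquad\prod_{l\ne j}|j^2-l^2|=\frac{(d-j)!\,(d+j)!}{2j^2}\ge\frac{(d!)^2}{2j^2}.$$
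Also $(v_j+v_l)^2\le4d^2(1+s)$ and $\sum_jv_j^4/(\sum_lv_l)^2\le d^2(1+s)$. It follows that
$$\sum_j|a_j|\le\frac{\{4d^2(1+s)\}^d}{(d!)^2}\le\{4e^2(1+s)\}^d,$$
and $4e^2<30$. □

The next lemma uses the standard method of Gaussian integration by parts (see Pastur and Shcherbina 2011).

**Lemma A.3.** *Let $Z$ be an $N\times p$ matrix of independent $N(0,1)$ entries. Let $0<\eta\le1$, and let $B\succeq\eta NI$ be nonrandom. Put*
$$G_B=(B+Z^\top Z)^{-1},\qquad\nu_B=N-\operatorname{tr}(ZG_BZ^\top)=N-p+\operatorname{tr}(BG_B),\qquad\bar\nu_B=E\nu_B.$$
*Then*
$$\|EG_B-(B+\bar\nu_BI)^{-1}\|\le3\eta^{-5/2}N^{-2}.$$
*For every nonrandom symmetric $K$, each of the inequalities*
$$|\nu_B-\bar\nu_B|\le\eta N,\qquad N|\operatorname{tr}\{K(G_B-EG_B)\}|\le\eta\|K\|_1$$
*fails with probability at most $2\exp(-N\eta^5/8)$.*

*Proof.* Write $G=G_B$. We have $\|G\|\le(\eta N)^{-1}$, $\|ZG^{1/2}\|\le1$, $\|G^{1/2}BG^{1/2}\|\le1$ and $\nu_B\ge0$.

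The gradient of $\nu_B$ with respect to $Z$ is $-2ZGBG$. It has rank at most $N$ and operator norm at most $2(\eta N)^{-1/2}$, so its Frobenius norm is at most $2\eta^{-1/2}$. The gradient of $\operatorname{tr}(KG)$ is $-2ZGKG$, with Frobenius norm at most $2(\eta N)^{-3/2}\|K\|_1$. Lemma A.1(i) gives both tail bounds, as well as $\operatorname{Var}\nu_B\le4/\eta$.

Let $z_i^\top$ be the $i$th row of $Z$. Then $\partial G/\partial Z_{ia}=-G(e_az_i^\top+z_ie_a^\top)G$, and integration by parts gives
$$E(Z^\top ZG)=E(\nu_BG-GZ^\top ZG).$$
Since $I=BG+Z^\top ZG$, we obtain
$$(B+\bar\nu_BI)EG-I=E(GZ^\top ZG)-E\{(\nu_B-\bar\nu_B)G\}.$$
The right-hand side has norm at most $(1+2\eta^{-1/2})/(\eta N)$. Multiplying by $(B+\bar\nu_BI)^{-1}$ completes the proof. □

### A.2 Proof of Theorem 3.1

Assume (D1)–(D4), take $n$ large, and put $\eta=\varepsilon_n^{(1-\gamma_0)/10}$. Then $\eta\to0$ and $N^{-1}\le\varepsilon_n\le\eta^{10}$.

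Call an event *negligible* if its probability is at most $\exp(-cN\eta^5)$. The constants below do not depend on the model $M$ or the matrix $K$. We have $N\eta^5\ge\sqrt N$ and $\log\#(\mathcal M_n)\le N\eta^{10}$. Hence a union of $O\{N\#(\mathcal M_n)\}$ negligible events is negligible.

Call a sequence *slow* if it is $o(\eta^{-s})$ for every $s>0$. By (D3) and (D4), the sequences $\max_M\|A(M)\|$, $d$ and $\rho_n$ are slow. So is
$$\tau:=t_*/\lambda_{\min}(\Sigma_*)=\rho_n\max(1,t_*/U).$$
Indeed, along indices with $t_*>U$ we have $\rho_n\ge1$, so $d\to\infty$ and $\log(2+t_*/U)=o\{\log(1/\varepsilon_n)\}$. Finally, $N\ge\mathrm{df}(t_*)\ge p/(1+\tau)$, so $p/N$ is slow.

Put $\Psi=\Sigma_*^{-1}$, $Z=H^\top\mathcal E$, $\Xi=H^\top\Gamma_*\Sigma_*^{-1/2}$ and $\tilde Z=Z+\Xi$. By (D2), $\|\Xi\|^2\le N\eta^{10}$. Define
$$G(\lambda)=(\lambda\Psi+\tilde Z^\top\tilde Z)^{-1}=\Sigma_*^{1/2}(W^\top W+\lambda I)^{-1}\Sigma_*^{1/2}.$$
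Then
$$\nu(\lambda)=N-p+\lambda\operatorname{tr}\{\Psi G(\lambda)\}.\tag{12}$$
Let $t_-=\inf\{t\ge0:\mathrm{df}(t)\le(1-\beta/2)N\}$, so that $t_-\le t_*$. Put
$$\Lambda=[\beta Nt_-,\ Nd^2t_*/\beta].$$
This interval contains zero only if $p<N$, in which case $G(0)$ exists almost surely.

**Lemma A.4.** *Let $K$ be nonrandom and symmetric. Outside a negligible event determined by $Z$, the following hold.*

*(a) $\|G(\lambda)\|\le C/N$ for all $\lambda\in\Lambda$.*

*(b) $\nu(Nt_*)\ge\beta N$.*

*(c) For all $\lambda\in\Lambda$ with $\nu(\lambda)\ge\beta N$,*
$$\big|\operatorname{tr}\big[K\{\nu(\lambda)G(\lambda)-(I+t(\lambda)\Psi)^{-1}\}\big]\big|\le C\eta(p/N)\|K\|_1.$$

*Proof.* Let $\mathcal T$ be the set of unit vectors with $t_-x^\top\Psi x\le\beta/4$. If it is nonempty, the Cauchy–Schwarz inequality with the matrix $I+t_-\Psi$ bounds its Gaussian width by
$$\{(1+\beta/4)\,\mathrm{df}(t_-)\}^{1/2}\le(1-\beta/8)\sqrt N.$$
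By Lemma A.1(iv), outside a negligible event, $\|Zx\|\ge\beta\sqrt N/16$ on $\mathcal T$. Unit vectors outside $\mathcal T$ satisfy $\beta Nt_-x^\top\Psi x>\beta^2N/4$. Hence
$$\beta Nt_-\Psi+Z^\top Z\succeq(\beta/16)^2NI.\tag{13}$$

Take a grid in $\Lambda$ that starts at the left endpoint and has spacing $\eta N\lambda_{\min}(\Sigma_*)$. It has at most $1+d^2\tau/(\beta\eta)\le N$ points. For $\lambda\in\Lambda$, let $\lambda'$ be the largest grid point not exceeding $\lambda$, and put $B=\lambda'\Psi+\eta NI$. Then
$$\lambda\Psi\preceq B\preceq\lambda\Psi+\eta NI.$$
Outside a negligible event, the two inequalities of Lemma A.3 hold for all these matrices $B$. We work on this event, intersected with (13).

The bound on $\Xi$ gives $\tilde Z^\top\tilde Z\preceq(1+\eta)Z^\top Z+\eta NI$, and the same inequality with $Z$ and $\tilde Z$ exchanged. Also $B+Z^\top Z\succeq cNI$ by (13). These facts imply
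$$(1-C\eta)G_B\preceq G(\lambda)\preceq(1+C\eta)G_B,\qquad\|G_B\|\le C/N.\tag{14}$$
This proves (a).

By (12),
$$\nu(\lambda)-\nu_B=\lambda\operatorname{tr}\{\Psi(G(\lambda)-G_B)\}-\operatorname{tr}\{(B-\lambda\Psi)G_B\}.$$
Both terms are $O(\eta p)$, by (14) and $\lambda\operatorname{tr}(\Psi G_B)\le p$. Together with Lemma A.3 and (D1), this gives
$$|\nu(\lambda)-\bar\nu_B|\le C\eta p=o(N).\tag{15}$$

Convexity of the matrix inverse gives $EG_B\succeq(B+NI)^{-1}$. Thus
$$\bar\nu_B\ge N-N\operatorname{tr}(B+NI)^{-1}\ge N-\mathrm{df}(\lambda/N).$$
At $\lambda=Nt_*\in\Lambda$ this is at least $2\beta N$, so (15) proves (b).

Suppose that $\nu(\lambda)\ge\beta N$. By (15) and the resolvent identity,
$$\|(B+\bar\nu_BI)^{-1}-(\lambda\Psi+\nu(\lambda)I)^{-1}\|\le C\eta p/N^2.$$
Now pass successively from $G(\lambda)$ to $G_B$, $EG_B$, $(B+\bar\nu_BI)^{-1}$ and $(\lambda\Psi+\nu(\lambda)I)^{-1}$. By (14), Lemma A.3 and the last display, each step changes the trace against $K$ by at most $C\eta pN^{-2}\|K\|_1$. Multiplying by $\nu(\lambda)\le N$ proves (c). □

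Put $T=\Sigma_*^{1/2}\hat\Omega\Sigma_*^{1/2}-I$ and $\omega_n=\rho_n/d^2+\eta^{1/4}$, so that $\omega_n\to0$. The next lemma shows that $T$ is small in each fixed direction, although its norm need not be small.

**Lemma A.5.** *Outside a negligible event determined by $Z$, $\|T\|\le C\eta^{-1/2}$. For each nonrandom $p\times p$ matrix $K$, outside a negligible event,*
$$|\operatorname{tr}(KT)|\le C\omega_n\|K\|_1.$$

*Proof.* Since $T$ is symmetric, we may assume that $K$ is symmetric. If $p\le(1-\beta)N$, then $0\in\Lambda$, $\nu(0)=N-p\ge\beta N$ and $T=\nu(0)G(0)-I$. Both claims then follow from Lemma A.4.

Let $p>(1-\beta)N$. Apply Lemma A.4 to both $K$ and $\Psi$. Part (b) gives $\lambda_0\le Nt_*$, so $t_0\le t_*/\beta$.

We claim that $\lambda_0\ge\beta Nt_-$. Otherwise $t_->0$, and $\lambda=\beta Nt_-$ satisfies $\nu(\lambda)\ge\beta N$ and $t:=t(\lambda)\le t_-$. Since $t\operatorname{tr}\Psi\le\tau p$, equation (12) and part (c) for $\Psi$ yield
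$$\nu(\lambda)=N-p+t\operatorname{tr}\{\Psi\nu(\lambda)G(\lambda)\}=N-\mathrm{df}(t)+O(\eta\tau p^2/N)\le\beta N/2+o(N).$$
This is a contradiction, and the claim follows.

Also $\lambda_j=t_j\nu(\lambda_j)\le Nd^2t_*/\beta$. So every $\lambda_j$ lies in $\Lambda$ and satisfies $\nu(\lambda_j)\ge\beta N$. By Lemma A.2 and (D4),
$$\sum_j|a_j|\le\Big\{30\Big(1+\frac{t_*}{\beta U}\Big)\Big\}^d\le(2+t_*/U)^{d\log_2(60/\beta)}\le\eta^{-1/2}.$$
Part (a) now gives the bound on $\|T\|$. Finally,
$$T=\Big\{\sum_ja_j\Sigma_*(\Sigma_*+t_jI)^{-1}-I\Big\}+\sum_ja_j\{\nu(\lambda_j)G(\lambda_j)-(I+t_j\Psi)^{-1}\}.$$
By Lemma A.2, the first term has norm at most $4\rho_n/(\beta d^2)$. By part (c), the trace of the second term against $K$ is at most $C\eta^{1/2}(p/N)\|K\|_1\le\eta^{1/4}\|K\|_1$ in absolute value. □

We now compare the criterion with the loss. Put
$$\mathcal E_F=P_F\mathcal E,\qquad\Theta_M=\{P_F\Gamma_*-E\hat\Gamma(M)\}\Sigma_*^{-1/2}.$$
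Define $\mathcal E_M$ by $\operatorname{vec}\mathcal E_M=A(M)\operatorname{vec}\mathcal E_F$, and let $D_M=\mathcal E_M-\Theta_M$. The matrix $\mathcal E_F$ is independent of $Z$, and hence of $T$. By orthogonality,
$$L_n(M)=\|\Xi\|_F^2+\|D_M\|_F^2,\qquad R_n(M)=\|\Xi\|_F^2+\|\Theta_M\|_F^2+\|A(M)\|_F^2.$$
By (1) and (D1), $R_n(M)\ge cN$.

First,
$$L_n(M)-R_n(M)=-2\operatorname{tr}(\Theta_M^\top\mathcal E_M)+\{\|\mathcal E_M\|_F^2-\|A(M)\|_F^2\}.$$
The first term is centered normal with variance at most $4\|A(M)\|^2R_n(M)$. The second is a centered quadratic form. Its matrix $A(M)^\top A(M)$ has norm $\|A(M)\|^2$ and squared Frobenius norm at most $\|A(M)\|^2R_n(M)$. Since $\max_M\|A(M)\|$ is slow, Lemma A.1 and a union bound show that, outside a negligible event,
$$|L_n(M)-R_n(M)|\le2\eta R_n(M)\quad\text{for all }M\in\mathcal M_n.\tag{16}$$

Next, $(Y-\hat\Gamma(M))\Sigma_*^{-1/2}=H\tilde Z+(\mathcal E_F-D_M)$, and the two summands have orthogonal column spaces. Hence, for a random variable $V_n$ that does not depend on $M$,
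$$\begin{aligned}EC_p(M)-L_n(M)-V_n={}&\operatorname{tr}(D_M^\top D_MT)+2\operatorname{tr}\{\mathcal E_F^\top\Theta_M(I+T)\}\\&-2\big[\operatorname{tr}\{\mathcal E_F^\top\mathcal E_M(I+T)\}-\operatorname{tr}A(M)\big].\end{aligned}\tag{17}$$
We bound the three terms in absolute value, each outside a negligible event.

*First term.* Condition on $\mathcal E_F$ and apply Lemma A.5 with $K=D_M^\top D_M$. The term is at most $C\omega_n\|D_M\|_F^2\le C\omega_nL_n(M)$.

*Second term.* Condition on a $Z$ with $\|T\|\le C\eta^{-1/2}$. The term is centered normal with variance at most $CR_n(M)/\eta$. It exceeds $\eta R_n(M)$ with probability at most $2\exp\{-c\eta^3R_n(M)\}$.

*Third term.* Condition on the same $Z$. The matrix $B_M=\{(I+T)\otimes I_n\}A(M)$ is unchanged when multiplied by $I_p\otimes P_F$ on either side. Therefore $\operatorname{tr}\{\mathcal E_F^\top\mathcal E_M(I+T)\}$ has the law of $z^\top B_Mz$, with $z$ standard normal. We have
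$$\|B_M\|_F^2\le CR_n(M)/\eta,\qquad\|B_M\|\le C\eta^{-1/2}\|A(M)\|.$$
By Lemma A.1(ii), the form is within $\eta R_n(M)$ of $\operatorname{tr}B_M$, except with probability at most $2\exp\{-c\eta^3R_n(M)\}$.

It remains to bound $\operatorname{tr}B_M-\operatorname{tr}A(M)$. Let
$$K_M=\Sigma_*^{-1/2}\,\mathrm{diag}(k_{M_1},\dots,k_{M_p})\,\Sigma_*^{1/2}.$$
For every $p\times p$ matrix $Q$, we have $\operatorname{tr}\{(Q\otimes I_n)A(M)\}=\operatorname{tr}(QK_M)$. Duality of the operator and nuclear norms, together with (1), gives $\|K_M\|_1\le\|A(M)\|_1\le R_n(M)$. So Lemma A.5 yields
$$|\operatorname{tr}B_M-\operatorname{tr}A(M)|=|\operatorname{tr}(TK_M)|\le C\omega_nR_n(M).$$

Take a union bound over $M$ and use (16) and (17). There is an event $\mathcal G_n$ with negligible complement on which (16) holds and
$$|EC_p(M)-V_n-L_n(M)|\le C\omega_nL_n(M)\quad\text{for all }M\in\mathcal M_n.$$
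Since $\hat M_n$ minimizes $EC_p$, on $\mathcal G_n$ we have
$$1\le\frac{L_n(\hat M_n)}{L_n(M_L^*)}\le\frac{1+C\omega_n}{1-C\omega_n}.\tag{18}$$
This proves Theorem 3.1. □

### A.3 Proof of Theorem 3.2

By (16) and (18), $|L_n(\hat M_n)/R_n(M_R^*)-1|\le C\omega_n$ on $\mathcal G_n$, and $Pr(\mathcal G_n)\to1$. It remains to bound the contribution of $\mathcal G_n^c$.

Each $L_n(M)$ is the squared norm of a normal vector, so $E\,L_n(M)^2\le3R_n(M)^2$. The Cauchy–Schwarz inequality, (D2) and (D5) give
$$\frac{E\{L_n(\hat M_n)1_{\mathcal G_n^c}\}}{R_n(M_R^*)}\le\{3\#(\mathcal M_n)Pr(\mathcal G_n^c)\}^{1/2}\max_M\frac{R_n(M)}{R_n(M_R^*)}\le C\exp(N\eta^{10}+N^{\gamma_0}-cN\eta^5).$$
Since $\varepsilon_n\ge1/N$, we have $N\eta^5\ge N^{(1+\gamma_0)/2}$. Thus $N\eta^{10}+N^{\gamma_0}=o(N\eta^5)$, and the right-hand side tends to zero. This proves Theorem 3.2. □
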